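# Optimal Hypergraphs for Community Recovery under Asymmetric Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—In community recovery in hypergraphs, $n$ binary labels are inferred from noisy measurements, each involving at most $d$ nodes. The known thresholds concern random hypergraphs, mostly under symmetric noise. We ask which hypergraph is best when it may be designed and the noise is an arbitrary binary-input channel. For parity measurements and every $2\le d=o(\log n)$, we show that the sharp threshold is $n\log n/(dD_{1/3})$ measurements. Here $D_\rho$ interpolates between the Chernoff information $D_0$ and the Bhattacharyya distance $D_{1/2}$. The threshold is attained by spending almost all measurements on repeating a hypergraph in which each node lies in only three hyperedges. When false positives and false negatives have different probabilities, no hypergraph without repetitions attains it. For arbitrary Boolean measurements and growing $d$, up to a small multiple of $\log n$, we show that the sharp threshold is $n\log n/(dD_{\rho^*})$, where $\rho^*$ solves $D_\rho=4\rho D_{1/2}$.**

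## I. Introduction

Many clustering tasks amount to recovering hidden labels from noisy observations of small groups of data points. Ahn, Lee and Suh [1], [2] studied one such task, the generalized Censored Block Model (CBM). Each of $n$ nodes has a binary label, hyperedges of size $d$ are drawn at random, and the parity of each hyperedge is observed after being flipped with probability $\theta$. They proved that for constant $d$, exact recovery needs
$$\frac{n\log n}{d\,(\sqrt{1-\theta}-\sqrt\theta)^2}\qquad(1)$$
samples to first order, and that the order $n\log n/d$ persists for all $d=o(\log n)$.

In crowdsourcing or in code design, the hypergraph is chosen by the experimenter. Moreover, a 0 is often misread with a different probability than a 1. This leads to our question: *which hypergraph should be measured, and how many samples does it need?*

Under symmetric noise, the distinguishability of two labelings depends only on how many measurements separate them. One then expects a random hypergraph with equalized degrees to be optimal. Under asymmetric noise, the directions of the changes matter too. A wrong label is easiest to notice when all affected measurements change in the same direction, which yields the Chernoff information. In a random hypergraph about half of them change in each direction, which yields only the Bhattacharyya distance. Repeating a hyperedge aligns the changes, but makes the nodes inside it harder to tell apart.

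We resolve this tension exactly. Let $D_\rho$ be the exponent per measurement when a fraction $\rho$ of the changes go in the minority direction. Our findings are the following.

- With parity measurements and any $2\le d=o(\log n)$, the optimal number of samples is asymptotic to $n\log n/(dD_{1/3})$. An optimal design puts every node in three heavily repeated hyperedges, so that the changes always have a two-to-one majority.
- With arbitrary Boolean measurements and $d\to\infty$, $d\le c_0\log n$, the optimal number is asymptotic to $n\log n/(dD_{\rho^*})$, where $\rho^*\in[1/4,1/3]$ solves $D_\rho=4\rho D_{1/2}$.
- Parity measurements on a hypergraph without repetitions need at least $(1-o(1))\,n\log n/(dD_{1/2})$ samples. On the Z-channel, this is $4/3$ times the optimum.

Sec. II sets up the model and Sec. III states the results. Sec. IV proves achievability and the converses. Sec. V works out examples, and Sec. VI lists what remains open. Three routine lemmas are proved in the Appendix.

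### A. Connection with channel coding

As observed in [1], parity measurements on a hypergraph form a linear code of right-degree $d$, that is, a code in which each transmitted bit depends on at most $d$ message bits. Boolean measurements give all codes of right-degree $d$, linear or not. Our results therefore determine the best rates of such codes under vanishing block error probability. For example, if $d\sim c\log n$ with $0<c<c_0$, the best rate is exactly $cD_{\rho^*}$.

### B. Related Work

For $d=2$, the threshold (1) is due to Abbe et al. [3] and Hajek et al. [4]. Kim and Chung [5] extended (1) to random queries with mixed bounded sizes and worker-dependent symmetric noise. Chen, Suh and Goldsmith [6] allowed general channels for $d=2$, and obtained conditions that are tight in order for homogeneous graphs. These works analyze a given graph or ensemble and do not optimize over all designs.

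Mazumdar, Chandar and Wornell [7] proved that in reliable codes for the binary symmetric channel, changing one message bit must sometimes change $\Omega(\log n)$ code bits. They matched this order, though not the constant, by placing short codes side by side. We borrow that block structure.

The gap between the Chernoff and Bhattacharyya exponents goes back to Shannon, Gallager and Berlekamp [8]. Two codewords can attain the former, while the zero-rate exponent of a large code is governed by the latter. Lemma 1 is a form of their two-codeword bound. Our use of pigeonholing to find a nearly balanced pair is in the spirit of Berlekamp's argument there and of Komlós [9]. Linear codes for asymmetric errors were studied by Varshamov [10], without a degree constraint. Our three-regular hypergraph is Gallager's construction [11], used here as a generator matrix. We are not aware of earlier work in which $D_{1/3}$ or $D_{\rho^*}$ appears as a recovery threshold.

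### C. Notations

Logarithms are natural, and $L=\log n$. We write $[n]=\{1,\dots,n\}$, $\mathbf e_i$ for the $i$th unit vector, and $\oplus$ for addition modulo 2. A pair of numbers *dominates* another if it is at least as large in both coordinates. The channel is fixed, and asymptotic notation refers to $n\to\infty$.

## II. Problem Formulation

### A. Sampling Model

The unknown labeling is $\mathbf X\in\{0,1\}^n$. A *design* with $m$ measurements is a list of hyperedges $E_1,\dots,E_m\subseteq[n]$ of size at most $d$, with repetitions allowed, together with functions $f_\ell:\{0,1\}^n\to\{0,1\}$. Each $f_\ell$ depends only on the coordinates in $E_\ell$. In a *parity design*, $f_\ell(\mathbf x)=\bigoplus_{i\in E_\ell}x_i$. We put $N_i=\{\ell:i\in E_\ell\}$ and call $|N_i|$ the *degree* of node $i$.

The design is fixed in advance. Given $\mathbf X$, the observations $Y_\ell\sim Q_{f_\ell(\mathbf X)}$ are independent. Here $Q_0\ne Q_1$ are known distributions on a finite alphabet, and their supports have a nonempty intersection $\mathcal Y_0$.

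### B. Our Goals

**Definition 1 (Error probabilities).** For a given design, let
$$P_e=\min_\psi\max_{\mathbf X}\Pr[\psi(\mathbf Y)\ne\mathbf X],$$
as in [1]. Let $\bar P_e\le P_e$ be the least error probability when $\mathbf X$ is uniformly random.

We seek the least $m$ for which some design has $P_e\to0$. The answer involves the following quantities.

**Definition 2 (Divergences).** For $s,\rho\in[0,1]$ and $u,v\ge0$, let
$$\mu(s)=-\log\sum_{y\in\mathcal Y_0}Q_0(y)^{1-s}Q_1(y)^s,$$
$$\Phi(u,v)=\max_{0\le s\le1}\{u\mu(s)+v\mu(1-s)\},\qquad D_\rho=\Phi(1-\rho,\rho).$$

The function $\mu$ is nonnegative and concave. Hence $D_0$ is the Chernoff information, and $B:=D_{1/2}=\mu(1/2)>0$ is the Bhattacharyya distance. The function $\Phi$ is symmetric, convex, homogeneous and nondecreasing in each argument, and
$$B(u+v)\le\Phi(u,v)\le2B\max\{u,v\}=B(u+v+|u-v|).\qquad(2)$$
Thus $D_\rho=D_{1-\rho}$ is continuous, convex, and nonincreasing on $[0,1/2]$. By (2), $D_{1/4}\ge B$ and $D_{1/3}\le4B/3$. So there is a unique $\rho^*\in[1/4,1/3]$ such that
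$$D^*:=D_{\rho^*}=4\rho^*B.\qquad(3)$$

## III. Main Results

Our first theorem gives the sharp threshold for parity measurements.

**Theorem 1.** *Suppose that $2\le d=o(\log n)$, and fix $\epsilon\in(0,1)$. Then*
$$\begin{cases}P_e\to0\text{ for some parity design}&\text{if }m\ge(1+\epsilon)\dfrac{n\log n}{d\,D_{1/3}},\\[2mm] P_e\to1\text{ for every parity design}&\text{if }m\le(1-\epsilon)\dfrac{n\log n}{d\,D_{1/3}}.\end{cases}$$

The constant is the same for all these $d$, including the graph case $d=2$. The theorem also holds for hyperedges of size exactly $d$ (Remark 1).

The number three arises as follows. If each node lies in one repeated hyperedge, then flipping two nodes of that hyperedge goes unnoticed. If a node lies in two equally repeated hyperedges, they may change in opposite directions. With three, two must agree. The converse shows that no other choice of degrees, overlaps and multiplicities does better.

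Our second theorem removes every restriction on the measurement functions. Let $c_0=\min\{1,1/B\}/96$.

**Theorem 2.** *Suppose that $2\le d\le c_0\log n$, and fix $\epsilon\in(0,1)$. There is a number $d_0=O(\epsilon^{-5})$, independent of the channel, such that*
$$\begin{cases}P_e\to0\text{ for some design}&\text{if }m\ge(1+\epsilon)\dfrac{n\log n}{d\,D^*},\\[2mm] \bar P_e\to1\text{ for every design}&\text{if }m\le(1-\epsilon)\dfrac{n\log n}{d\,D^*}\text{ and }d\ge d_0.\end{cases}$$

In particular, the threshold is sharp whenever $d\to\infty$. The optimal design uses only parities and their complements. The two sides of (3) correspond to its two dominant errors: one wrong node, and two wrong nodes in the same repeated hyperedge.

Both optimal designs repeat hyperedges $\Theta(\log n)$ times. For parity designs, this is necessary for any gain over the Bhattacharyya distance.

**Corollary 1.** *Suppose that $d\le\log n$, and fix $\epsilon\in(0,1)$. If a parity design has maximum hyperedge multiplicity $o(\log n)$ and $m\le(1-\epsilon)n\log n/(dB)$, then $\bar P_e\to1$.*

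Finally, the threshold for parity designs depends on the error criterion.

**Corollary 2.** *Suppose that $d\to\infty$ and $d=o(\log n)$. Then Theorem 1 holds with $\bar P_e$ in place of $P_e$ and $D^*$ in place of $D_{1/3}$.*

We show in Sec. V that $B<D_{1/3}<D^*<D_0$ for every binary channel with distinct positive error probabilities of sum less than one. On these channels, the worst-case and average-case thresholds for parity designs differ in the leading constant.

## IV. Proofs of the Main Theorems

The *split* of a pair of labelings $(\mathbf x,\mathbf x')$ is $(u,v)$, where $u$ counts the $\ell$ with $(f_\ell(\mathbf x),f_\ell(\mathbf x'))=(0,1)$ and $v$ counts those with $(1,0)$. We put $\Delta(\mathbf x,\mathbf x')=\Phi(u,v)$.

**Lemma 1.** *There is a constant $A$, depending only on the channel, such that with $\Delta=\Delta(\mathbf x,\mathbf x')$,*
$$e^{-\Delta-A\sqrt\Delta}\le\sum_{\mathbf y}\min\{\Pr(\mathbf y|\mathbf x),\Pr(\mathbf y|\mathbf x')\}\le e^{-\Delta}.$$

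In particular, if $\mathbf x$ is the truth, then $\mathbf x'$ has at least its likelihood with probability at most $e^{-\Delta}$.

### A. Achievability

We need two auxiliary hypergraphs. The first takes care of errors on many nodes.

**Lemma 2.** *Fix $\lambda>0$ and let $K=\lceil12/(\lambda B)\rceil$. Suppose that $2\le d\le\lambda\min\{1,B\}L/24$ and $dL\le b\le L^{O(1)}$. For large $n$, there is a list of $\lceil\lambda bL/d\rceil$ subsets of $[b]$, each of size at most $d$, with the following property. If $w(S)$ counts the members of the list that meet $S$ in an odd number of nodes, then*
$$w(S)\ge(1-o(1))\lambda|S|L\quad\text{uniformly for }|S|\le K,\qquad(4)$$
$$\sum_{|S|>K}e^{-Bw(S)}=o(1/n).\qquad(5)$$

**Lemma 3.** *Fix $K$, and let $2\le d\le L$. For large $n$, there is a hypergraph on $b$ nodes, for some $dL\le b\le L^{O(1)}$, with $(3+o(1))b/d$ hyperedges of size at most $d$, such that:*

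1. *each node lies in exactly three hyperedges;*
2. *for each set $S$ with $1\le|S|\le K$, at least three hyperedges meet $S$ in exactly one node.*

Divide the nodes into blocks of size $b$, padding the last block with dummy nodes labeled 0. Use the same design in every block and decode each block by maximum likelihood. The block design will contain the parities of the list in Lemma 2. We claim that it suffices to ensure
$$\Delta(\mathbf x,\mathbf x')\ge(1+\epsilon/3)L\qquad(6)$$
for all distinct labelings of a block that differ on at most $K$ nodes.

Indeed, by (2), labelings that differ exactly on $S$ have $\Delta\ge Bw(S)$. By Lemma 1, (5) and (6), a block is decoded wrongly with probability at most
$$(b+1)^Kn^{-1-\epsilon/3}+o(1/n)=o(1/n),$$
whatever its labeling. A union bound over the blocks gives $P_e\to0$.

*1) The design for Theorem 1.* Let $\lambda=\epsilon/(3D_{1/3})$. Take $K$ from Lemma 2 and $b$ from Lemma 3. Measure each set of Lemma 2 once. Measure each hyperedge of Lemma 3 exactly $t$ times, where
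$$t=\left\lceil\frac{(1+\epsilon/3)L}{3D_{1/3}}\right\rceil.$$
This uses $(1+2\epsilon/3+o(1))\,bL/(dD_{1/3})$ measurements per block.

Two distinct labelings that differ on at most $K$ nodes disagree on at least three repeated hyperedges. Up to order, their split dominates $(3t,0)$ or $(2t,t)$. Hence $\Delta\ge3tD_{1/3}$, which gives (6).

*2) The design for Theorem 2.* Let $T=(1+\epsilon/2)L/D^*$, $b=d\lceil L\rceil$ and $\lambda=\rho^*T/L$. By (3), $\lambda\ge1/(4B)$, so Lemma 2 applies for $d\le c_0L$.

Partition the block into groups of size $d$, and measure the parity of each group $\lceil(1-2\rho^*)T\rceil$ times. For each set of Lemma 2, measure its parity once and the complement of its parity once. This uses $(1+o(1))Tb/d$ measurements per block.

Suppose that two labelings differ exactly on $S$. The complementary pairs contribute exactly $(w(S),w(S))$ to their split. We use (4) in two cases.

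- If $|S|=1$, one group also changes parity. Up to order, the split dominates $(1-o(1))\,((1-\rho^*)T,\rho^*T)$.
- If $2\le|S|\le K$, the split dominates $(1-o(1))\,(2\rho^*T,2\rho^*T)$.

By (3), both cases give $\Delta\ge(1-o(1))TD^*$, and (6) follows. ∎

**Remark 1.** The design for Theorem 1 can be made $d$-uniform. Reserve $d+1$ nodes and measure each of their $d$-subsets $\lceil L\rceil$ times. With probability $1-o(1)$ this reveals their labels, up to the unavoidable global flip when $d$ is even. Fill every short hyperedge with reserved nodes, treating all its copies alike. This adds known constants to the parities and does not affect the proof above.

### B. Converse

*1) Many local ambiguities force an error.* As in [1], we isolate many independent local decisions. Fix $\eta\in(0,1)$ and an integer $k$, and assume $d\le L$. Let $V$ be a set of nodes of degree at most $L^2$, and freeze the labels outside $V$.

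Call two distinct labelings *close* if $\Delta\le(1-\eta)L$. For $S\subseteq V$ and $\mathbf x\in\{0,1\}^V$, the *$S$-subcube at $\mathbf x$* consists of the labelings that agree with $\mathbf x$ outside $S$. Call $S$ *ambiguous at $\mathbf x$* if this subcube contains a close pair.

**Lemma 4.** *Let $\mathcal S$ be a family of at least $n/L$ disjoint subsets of $V$, each of size at most $k$.*

*(a) If each member is ambiguous at some $\mathbf x$, then $P_e\to1$.*

*(b) If each member is ambiguous at a fraction at least $1/16$ of all $\mathbf x$, then for uniform $\mathbf X\in\{0,1\}^V$ every decoder succeeds with probability $o(1)$. This bound is uniform in the frozen labels.*

*Proof.* Let $\Gamma(S)$ consist of $S$ and the nodes of $V$ that share a hyperedge with a node of $S$. Whether $S$ is ambiguous at $\mathbf x$ depends only on the labels in $\Gamma(S)\setminus S$. If $\Gamma(S)$ meets $\Gamma(S')$, then $S'$ meets $\Gamma(\Gamma(S))$, a set of at most $k(1+L^3)^2$ nodes. We can therefore greedily select $r=n^{1-o(1)}$ members $S_1,\dots,S_r$ whose sets $\Gamma(S_a)$ are disjoint.

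Reveal all labels outside $\bigcup_aS_a$, and let the remaining labels be uniform. No hyperedge meets two of the $S_a$, so the decoder faces $r$ independent problems. Its best success probability in problem $a$ is $2^{-|S_a|}\sum_{\mathbf y}\max_{\mathbf x}\Pr(\mathbf y|\mathbf x)$.

A maximum of nonnegative numbers is at most their sum minus the minimum of any two of them. So if $S_a$ is ambiguous, Lemma 1 bounds this probability by $1-\beta$, where
$$\beta=2^{-k}n^{-1+\eta}e^{-A\sqrt L}.$$
Note that $r\beta\to\infty$.

In case (a), we can choose the revealed labels so that all $S_a$ are ambiguous, because the $\Gamma(S_a)$ are disjoint. The success probability is then at most $(1-\beta)^r\to0$. In case (b), the $r$ ambiguity events are independent, so the success probability is at most $(1-\beta/16)^r\to0$. ∎

*2) Converse for Theorem 1.* The main step is an exact combinatorial inequality.

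**Lemma 5.** *Let $d\ge2$ and $t>0$. Consider a parity design with $n$ nodes and $m$ measurements. Suppose that the split of any two distinct labelings that differ on at most three nodes satisfies*
$$u+v>3t\quad\text{or}\quad\max\{u,v\}>2t.\qquad(7)$$
*Then $md\ge3tn$.*

*Proof.* Let $C(\mathbf x)=\{\ell:f_\ell(\mathbf x)=1\}$, so that $C(\mathbf e_i)=N_i$. Call node $i$ *deficient* if $\delta_i:=3t-|N_i|>0$. We have
$$md=\sum_j|N_j|+\sum_\ell(d-|E_\ell|).\qquad(8)$$
It therefore suffices to pay for all deficits $\delta_i$ with degrees in excess of $3t$ and with the last sum in (8).

*Step 1: a deficient node lies in a heavily repeated hyperedge.* Let $i$ be deficient. The pair $(\mathbf x,\mathbf x\oplus\mathbf e_i)$ has split $(|N_i\setminus C(\mathbf x)|,|N_i\cap C(\mathbf x)|)$. By (7), one entry exceeds $2t$, so the other is less than $t-\delta_i$. In particular $\delta_i<t$. Let
$$U_i=\{\mathbf x:|N_i\cap C(\mathbf x)|<t-\delta_i\}.$$

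We use a folklore argument about gaps in the weights of a linear code. If $\mathbf x,\mathbf x'\in U_i$, then $|N_i\cap C(\mathbf x\oplus\mathbf x')|<2t$, which forces $\mathbf x\oplus\mathbf x'\in U_i$. Also, exactly one of $\mathbf x$ and $\mathbf x\oplus\mathbf e_i$ lies in $U_i$. Hence $U_i$ is a hyperplane:
$$U_i=\Big\{\mathbf x:\bigoplus_{j\in H_i}x_j=0\Big\}\quad\text{for some set }H_i\ni i.$$

If $\ell\in N_i$ and $E_\ell\ne H_i$, then $f_\ell=1$ on exactly half of $U_i$. Averaging $|N_i\cap C(\mathbf x)|$ over $U_i$ shows that there are fewer than $2(t-\delta_i)$ such $\ell$. So the number $a_i$ of copies of $H_i$ in the design satisfies
$$a_i>(3t-\delta_i)-2(t-\delta_i)=t+\delta_i.\qquad(9)$$

*Step 2: the other nodes of $H_i$ have large degree.* Let $j\in H_i\setminus\{i\}$. Since $\mathbf e_j\notin U_i$,
$$|N_i\cap N_j|>2t,\qquad|N_i\setminus N_j|<t.\qquad(10)$$
Applying (7) to $(\mathbf e_i,\mathbf e_j)$ gives $|N_j\setminus N_i|>2t$, so $|N_j|>4t$. Thus $i$ is the only deficient node of $H_i$. In particular, the sets $H_i$ are distinct.

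*Step 3: paying for the deficits.* If $H_i=\{i\}$, its copies contribute $(d-1)a_i>\delta_i$ to the last sum in (8). Otherwise, assign $i$ to an arbitrary node of $H_i\setminus\{i\}$. Suppose that node $j$ is assigned a nonempty set $I$ of deficient nodes. It remains to show that
$$|N_j|\ge3t+\sum_{i\in I}\delta_i.$$

If $|I|=1$, this follows from $|N_j|>4t$ and $\delta_i<t$. If $|I|\ge3$, it follows from $|N_j|\ge\sum_{i\in I}a_i$ and (9).

If $I=\{i,i'\}$, let $C=C(\mathbf e_i\oplus\mathbf e_{i'})$. By (10), $|C\setminus N_j|<2t$. Applying (7) to $(\mathbf e_i\oplus\mathbf e_{i'},\mathbf e_j)$ gives $|N_j\setminus C|>t$. Every copy of $H_i$ or $H_{i'}$ contains $j$ and exactly one of $i,i'$, so it lies in $N_j\cap C$. Hence
$$|N_j|>t+a_i+a_{i'}>3t+\delta_i+\delta_{i'}.\qquad∎$$

Now consider a parity design with $md\le(1-\epsilon)nL/D_{1/3}$. Only $O(n/L)$ nodes have degree above $L^2$. Freeze them to 0, and let $V$ be the remaining nodes. Take $\eta=\epsilon/2$ and $k=3$. Let $\mathcal S$ be a maximal disjoint family of subsets of $V$ of size at most three, each ambiguous at some labeling. By Lemma 4(a), it suffices to show that $|\mathcal S|\ge n/L$ for large $n$.

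Suppose not, and also freeze to 0 the nodes covered by $\mathcal S$. This leaves a parity design on $n'=(1-o(1))n$ nodes. By maximality, it has no close pair that differs on at most three nodes.

Put $3t=(1-\epsilon/2)L/D_{1/3}$. A split that violates (7) is dominated by $(3t(1-\rho),3t\rho)$ for some $\rho\in[1/3,2/3]$. It therefore has $\Phi\le3tD_{1/3}=(1-\eta)L$ and comes from a close pair. So (7) holds, and Lemma 5 gives
$$md\ge(1-\epsilon/2)\,n'L/D_{1/3}.$$
This is a contradiction for large $n$, and Theorem 1 is proved. ∎

*3) Converse for Theorem 2.* Consider any design with $md\le(1-\epsilon)nL/D^*$. Set
$$T=\frac{(1-\epsilon/2)L}{D^*},\quad\eta=\frac\epsilon4,\quad q=\Big\lceil\frac4\epsilon\Big\rceil,\quad R=4q^4,\quad k=256R,\quad d_0=\frac{25k}\epsilon.$$
Let $V$ be the set of nodes of degree at most $T$. At most $md/T\le(1-\epsilon/2)n$ nodes lie outside $V$, so $|V|\ge\epsilon n/2$. Freeze the labels outside $V$ arbitrarily.

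For $\mathbf x\in\{0,1\}^V$ and $i\in V$, define
$$g_i(\mathbf x)=\sum_\ell\big[f_\ell(\mathbf x\oplus\mathbf e_i)-f_\ell(\mathbf x)\big],\qquad\sigma_i(\mathbf x)=\operatorname{sign}g_i(\mathbf x),$$
with $\operatorname{sign}0=0$. Then $|g_i|\le T$, $\sigma_i(\mathbf x\oplus\mathbf e_i)=-\sigma_i(\mathbf x)$, and
$$g_i(\mathbf x\oplus\mathbf e_j)-g_i(\mathbf x)=g_j(\mathbf x\oplus\mathbf e_i)-g_j(\mathbf x).\qquad(11)$$

The sign $\sigma_i$ is the majority direction of the changes caused by node $i$. To avoid close pairs, these majorities must be large. That in turn requires the nodes of a typical hyperedge to have correlated signs. The next lemma shows that avoiding close pairs also makes the signs nearly uncorrelated.

**Lemma 6.** *Let $J\subseteq V$, and consider a $J$-subcube with no close pair. Then $|g_i|>T/3$ on this subcube for every $i\in J$. Moreover, the average of $(\sum_{i\in J}\sigma_i)^2$ over the subcube is at most $R|J|$.*

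*Proof.* All labelings below lie in the subcube, and all nodes lie in $J$.

*Step 1: the majorities are large.* The split of $(\mathbf x,\mathbf x\oplus\mathbf e_i)$ has $u+v\le T$ and $u-v=g_i(\mathbf x)$. If $|g_i(\mathbf x)|\le(1-2\rho^*)T$, it is dominated by $((1-\rho)T,\rho T)$ for some $\rho\in[\rho^*,1-\rho^*]$. Then $\Delta\le TD^*$ and the pair is close. Hence
$$|g_i(\mathbf x)|>(1-2\rho^*)T\ge T/3.\qquad(12)$$

*Step 2: similar nodes do not reverse each other.* We claim that for $i\ne j$,
$$|g_i(\mathbf x)-g_j(\mathbf x)|\le T/q\ \Longrightarrow\ \sigma_i(\mathbf x\oplus\mathbf e_j)=\sigma_i(\mathbf x).\qquad(13)$$
Fix $\ell$, and write $f^{00},f^{10},f^{01},f^{11}$ for the values of $f_\ell$ at $\mathbf x$, $\mathbf x\oplus\mathbf e_i$, $\mathbf x\oplus\mathbf e_j$, $\mathbf x\oplus\mathbf e_i\oplus\mathbf e_j$. Then
$$|f^{10}-f^{01}|+|f^{11}-f^{10}-f^{01}+f^{00}|\le|E_\ell\cap\{i,j\}|.$$
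To check this, note that both terms vanish if the right side is 0, and the second vanishes if it is 1. In all cases the second term is at most 2, and it is at most 1 when $f^{10}\ne f^{01}$.

Let $(u,v)$ be the split of $(\mathbf x\oplus\mathbf e_i,\mathbf x\oplus\mathbf e_j)$. Summing over $\ell$ gives
$$u+v\le2T-|g_i(\mathbf x\oplus\mathbf e_j)-g_i(\mathbf x)|.$$
If (13) fails, then (12) yields $u+v\le2T-2(1-2\rho^*)T=4\rho^*T$. Also $|u-v|=|g_i(\mathbf x)-g_j(\mathbf x)|\le T/q$. By (2), (3) and $B\le D^*$,
$$\Delta\le4\rho^*BT+BT/q\le(1+\epsilon/4)TD^*\le(1-\eta)L.$$
The pair is close, a contradiction.

*Step 3: one node reverses only boundedly many others.* We claim that for all $\mathbf x$ and $j$, fewer than $R$ nodes $i\ne j$ satisfy $\sigma_i(\mathbf x\oplus\mathbf e_j)\ne\sigma_i(\mathbf x)$.

Suppose otherwise, and put $\mathbf x_0=\mathbf x$. Then there are a sign $\sigma$ and a set $I_0\not\ni j$ of $2q^4$ nodes such that the following holds for $h=0$:
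$$\sigma_i(\mathbf x_h)=\sigma\quad\text{and}\quad\sigma_i(\mathbf x_h\oplus\mathbf e_j)=-\sigma\quad\text{for all }i\in I_h.\qquad(14)$$
Given (14), divide $[0,T]^2$ into $q^2$ squares of side $T/q$. Place each $i\in I_h$ in the square containing $(|g_i(\mathbf x_h)|,|g_i(\mathbf x_h\oplus\mathbf e_j)|)$. Choose a node $i_h$ in a fullest square, let $I_{h+1}$ be the other nodes of that square, and set $\mathbf x_{h+1}=\mathbf x_h\oplus\mathbf e_{i_h}$. Applying (13) at $\mathbf x_h$ and at $\mathbf x_h\oplus\mathbf e_j$ shows that (14) holds for $h+1$.

Since $|I_1|\ge2q^2-1$ and $|I_2|\ge1$, we can do this for $h=0,1,2$. By (11), (12) and (14),
$$\sigma\,[g_j(\mathbf x_h)-g_j(\mathbf x_{h+1})]=\sigma\,[g_{i_h}(\mathbf x_h)-g_{i_h}(\mathbf x_h\oplus\mathbf e_j)]>2T/3.$$
Adding the three inequalities gives $|g_j(\mathbf x_0)-g_j(\mathbf x_3)|>2T$, which contradicts $|g_j|\le T$.

*Step 4: the second moment.* Let $\mathbf x$ be uniform on the subcube. Flipping node $j$ reverses $\sigma_j$, so
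$$\mathbb E[\sigma_i\sigma_j]=\tfrac12\,\mathbb E\big[\sigma_j(\mathbf x)\big(\sigma_i(\mathbf x)-\sigma_i(\mathbf x\oplus\mathbf e_j)\big)\big]\le\Pr[\sigma_i(\mathbf x\oplus\mathbf e_j)\ne\sigma_i(\mathbf x)].$$
By Step 3, the sum over all $i\in J$, including $i=j$, is at most $R$. Summing over $j$ finishes the proof. ∎

Let $\mathcal S$ be a maximal disjoint family of subsets of $V$ of size at most $k$, each ambiguous at a fraction at least $1/16$ of the labelings. We show that $|\mathcal S|\ge n/L$ for large $n$, whatever the frozen labels. Lemma 4(b), averaged over those labels, then gives $\bar P_e\to1$.

Suppose that $|\mathcal S|<n/L$, and let $V'$ be the nodes of $V$ not covered by $\mathcal S$. Then $|V'|\ge\epsilon n/3$ for large $n$. Take $\mathbf x$ uniform on $\{0,1\}^V$. By maximality, each subset of $V'$ of size at most $k$ is ambiguous with probability less than $1/16$. Lemma 6 and the Cauchy–Schwarz inequality give
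$$\mathbb E|g_i|\ge\frac{15}{16}\cdot\frac T3\ge\frac T4\qquad(i\in V'),\qquad(15)$$
$$\mathbb E\Big|\sum_{i\in J}\sigma_i\Big|\le\sqrt{Rk}+\frac k{16}=\frac k8\qquad(J\subseteq V',\ |J|=k).\qquad(16)$$

Flipping node $i$ reverses $\sigma_i$. Hence $\mathbb E\sigma_i=0$, and
$$\mathbb E|g_i|=\mathbb E[\sigma_ig_i]=\sum_{\ell\in N_i}\mathbb E[\sigma_i(1-2f_\ell)].$$
Sum this over $i\in V'$. Cut each $E_\ell\cap V'$ into sets of size $k$ and a remainder of fewer than $k$ nodes. By (15) and (16),
$$\frac{|V'|T}4\le\sum_\ell\mathbb E\Big|\sum_{i\in E_\ell\cap V'}\sigma_i\Big|\le\sum_\ell\Big(\frac{|E_\ell\cap V'|}8+k\Big)\le\frac{|V'|T}8+km.$$
Since $md\le nT$, we get $|V'|\le8kn/d<\epsilon n/3$ whenever $d\ge d_0$. This contradiction proves Theorem 2. ∎

### C. Proofs of the corollaries

*Proof of Corollary 1.* Let $T=(1-\epsilon/2)L/B$ and $\eta=\epsilon/4$. As above, the set $V$ of nodes of degree at most $T$ has size at least $\epsilon n/2$.

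Let $\mathbf X$ be uniform on $\{0,1\}^n$, and let $i\in V$. The split of $(\mathbf X,\mathbf X\oplus\mathbf e_i)$ has $u+v\le T$ and $u-v=\sum_{\ell\in N_i}(-1)^{f_\ell(\mathbf X)}$. Distinct parities are orthogonal, so $\mathbb E(u-v)^2\le T\cdot o(L)=o(L^2)$. By (2) and Chebyshev's inequality, $\{i\}$ is ambiguous with probability $1-o(1)$, uniformly in $i\in V$.

By Markov's inequality, for all but a vanishing fraction of the labelings outside $V$, at least half of these singletons are ambiguous with conditional probability at least $1/2$. Lemma 4(b) completes the proof. ∎

*Proof of Corollary 2.* The converse is contained in Theorem 2. For achievability, fix an integer $r$. Reserve a set $F$ of $r$ nodes and measure each alone $\lceil L\rceil$ times, which recovers their labels with probability $1-o(1)$.

On the other nodes, use the design for Theorem 2 with size $d-r$ and $\lambda=2^{1-r}\rho^*T/L$. Lemma 2 applies because $d=o(L)$. Replace the two complementary measurements on each set $E$ by the $2^r$ parities of $E\cup F'$, where $F'\subseteq F$. Unless all labels in $F$ are 0, exactly half of these equal the parity of $E$ and half equal its complement.

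The count of measurements and the proof of (6) are unchanged up to factors $1+o(1)$. So $\bar P_e\le2^{-r}+o(1)$ for every fixed $r$. Letting $r$ grow slowly enough gives $\bar P_e\to0$. ∎

## V. Examples

Consider the binary channel that misreads 0 with probability $\theta_0$ and misreads 1 with probability $\theta_1$, where $0<\theta_0+\theta_1<1$.

*Symmetric noise.* If $\theta_0=\theta_1=\theta$, every $D_\rho$ equals $B=-\log\big(2\sqrt{\theta(1-\theta)}\big)$. The constant in (1) is $(\sqrt{1-\theta}-\sqrt\theta)^2=1-e^{-B}$. Designing the hypergraph thus replaces $1-e^{-B}$ by $B$. For growing $d$ in the range of Theorem 2, no choice of measurement functions improves on $B$.

*One-sided noise.* If $\theta_0=0$ and $\theta_1=\theta$ (the Z-channel), then $\mu(s)=s\log(1/\theta)$. Hence $D_\rho=(1-\rho)\log(1/\theta)$ for $\rho\le1/2$, and $\rho^*=1/3$. Both theorems give the threshold
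$$\frac32\cdot\frac{n\log n}{d\log(1/\theta)}.$$
By Corollary 1, parity designs without repetitions need a factor of at least $2$ in place of $3/2$.

*Unequal two-sided noise.* Suppose that $\theta_0,\theta_1$ are positive and distinct, and put $\kappa=1-\theta_0-\theta_1$. Differentiation gives $\mu'(1/2)=e^B(\varphi(\theta_1)-\varphi(\theta_0))$, where
$$\varphi(\theta)=\sqrt{\theta(\theta+\kappa)}\,\log\Big(1+\frac\kappa\theta\Big)=\frac{\kappa z}{\sinh z},\qquad z=\frac12\log\Big(1+\frac\kappa\theta\Big).$$
Since $\varphi$ is strictly increasing, $\mu'(1/2)\ne0$. So $s=1/2$ is not a maximizer in the definition of $D_\rho$ for any $\rho<1/2$, and $D_\rho>B$. By convexity, $D_\rho$ is strictly decreasing on $[0,1/2]$.

Next, $2\mu(s)+\mu(1-s)$ vanishes at $s=0$ and $s=1$. In between, it is at most $4B-\mu(1-s)<4B$. Hence $D_{1/3}<4B/3$ and $\rho^*<1/3$. We conclude that
$$B<D_{1/3}<D^*<D_0.$$

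## VI. Conclusion

We determined the least number of measurements for exact community recovery when the hypergraph may be designed and the noise may be asymmetric. For parity measurements, the constant is $D_{1/3}$ for all $2\le d=o(\log n)$, and a repeated three-regular hypergraph attains it. For arbitrary measurements of growing size up to $c_0\log n$, the constant is $D^*$.

Two cases remain open. For arbitrary measurements of a fixed size $d$, Theorem 2 determines the constant only up to a factor $1-O(d^{-1/5})$. When $d$ is a larger multiple of $\log n$, repetitions compete with the capacity constraint, and we have not determined the resulting trade-off.

## Appendix

*Proof of Lemma 1.* Coordinates on which the two codewords agree can be summed out. Let $P$ and $P'$ be the laws of the other $u+v$ observations. Only their common support contributes to the sum of minima. On this support, define
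$$\Lambda=\log\frac{P'}P,\qquad G(s)=u\mu(s)+v\mu(1-s),\qquad P_s=e^{G(s)}P^{1-s}P'^s.$$
Then $P_s$ is a product probability measure, and $G'(s)=-\mathbb E_s\Lambda$. For a maximizer $s$ of $G$,
$$\sum\min\{P,P'\}=e^{-\Delta}\,\mathbb E_s\min\{e^{-s\Lambda},e^{(1-s)\Lambda}\}.$$
The last minimum is at most 1, which proves the upper bound.

By optimality, $\mathbb E_s\Lambda$ is zero if $0<s<1$, nonnegative if $s=0$, and nonpositive if $s=1$. In each case the minimum is at least $e^{-|\Lambda-\mathbb E_s\Lambda|}$. By Jensen's inequality, its mean is at least $e^{-\sqrt{\operatorname{Var}_s\Lambda}}$. Finally, $\Lambda$ is a sum of $u+v\le\Delta/B$ independent bounded terms, so $\operatorname{Var}_s\Lambda\le A^2\Delta$ for a suitable $A$. ∎

*Proof of Lemma 2.* Let $\gamma=L^{-1/2}$ and $\xi=\min\{\sqrt L,L/d\}$. For large $n$, we have $\lambda\xi\ge24\max\{1,1/B\}$.

Generate the sets independently, each from $d$ independent draws. A draw is blank with probability $\gamma$, and is otherwise uniform on $[b]$. The set consists of the nodes drawn an odd number of times.

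Let $|S|=k\ge1$, $p=(1-\gamma)k/b$ and $p'=\min\{p,1-p\}\ge\min\{p,\gamma\}$. A generated set meets $S$ oddly with probability
$$\frac{1-(1-2p)^d}2\ge\frac{1-e^{-2dp'}}2\ge0.4\min\{dp',1\}.$$
Thus $w(S)$ is binomial with mean at least $\frac\lambda3\min\{kL,b\xi\}$ for large $n$. By the Chernoff bound, the probability that some $S$ has $w(S)<\frac\lambda6\min\{|S|L,b\xi\}$ is at most
$$\sum_{k\ge1}b^ke^{-\lambda kL/24}+2^be^{-\lambda\xi b/24}=o(1).$$
Outside this event, since $b\ge2L$, the sum in (5) is at most
$$\sum_{k>K}\big(bn^{-\lambda B/6}\big)^k+2^be^{-4b}\le n^{-2+o(1)}.$$

For $k\le K$ we have $dp\le K/L$, so $\mathbb Ew(S)=(1+o(1))\lambda kL$. The probability that $w(S)<(1-L^{-1/4})\mathbb Ew(S)$ is $e^{-\Omega(\sqrt L)}$. There are only $L^{O(1)}$ such sets, so (4) also holds with probability $1-o(1)$. ∎

*Proof of Lemma 3.* Start with $b_0=d\lceil L\rceil^{K+1}$ nodes. Take three independent uniform partitions into groups of size $d$, and use the groups as hyperedges.

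A cycle of length $2k\le2K$ in the node–hyperedge incidence graph is specified by a sequence of $k$ distinct nodes and a choice of partition for each cyclically consecutive pair. Adjacent pairs use different partitions, so the pairs assigned to one partition are disjoint. Placing their nodes one at a time shows that all $k$ pairs fall within groups with probability at most $(d/(b_0-2K))^k\le(2d/b_0)^k$. The expected number of cycles of length at most $2K$ is therefore at most
$$\sum_{k\le K}(3b_0)^k(2d/b_0)^k\le K(6d)^K=o(b_0).$$

Fix an outcome with no more cycles than this, and delete one node from each. There remain $b=(1-o(1))b_0$ nodes, each in three of the $3b_0/d$ hyperedges.

If $1\le|S|\le K$, then $S$ and the hyperedges meeting it induce a forest in which every node of $S$ has degree three. Such a forest has at least three leaves. Each leaf is a hyperedge that meets $S$ in exactly one node. ∎

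## References

[1] K. Ahn, K. Lee, and C. Suh, "Community recovery in hypergraphs," in *Proc. 54th Annual Allerton Conference on Communication, Control, and Computing*, 2016.

[2] K. Ahn, K. Lee, and C. Suh, "Community recovery in hypergraphs," extended version, arXiv:1709.03670.

[3] E. Abbe, A. S. Bandeira, A. Bracher, and A. Singer, "Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery," *IEEE Transactions on Network Science and Engineering*, vol. 1, no. 1, pp. 10–22, 2014.

[4] B. Hajek, Y. Wu, and J. Xu, "Exact recovery threshold in the binary censored block model," in *Proc. IEEE Information Theory Workshop*, 2015, pp. 99–103.

[5] D. Kim and H. W. Chung, "Binary classification with XOR queries: Fundamental limits and an efficient algorithm," arXiv:2001.11775.

[6] Y. Chen, C. Suh, and A. J. Goldsmith, "Information recovery from pairwise measurements," arXiv:1504.01369.

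[7] A. Mazumdar, V. Chandar, and G. W. Wornell, "Update-efficiency and local repairability limits for capacity approaching codes," arXiv:1305.3224.

[8] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I and II," *Information and Control*, vol. 10, pp. 65–103 and 522–552, 1967.

[9] J. Komlós, "A strange pigeon-hole principle," *Order*, vol. 7, pp. 107–113, 1990.

[10] R. R. Varshamov, "On some singularities of linear codes which correct non-symmetric errors," *Doklady Akademii Nauk SSSR*, vol. 157, no. 3, pp. 546–548, 1964.

[11] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.
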